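# Rates of estimation for high-dimensional multi-reference alignment with an unknown rotation law

Claude

*Autonomous unpublished manuscript*

## Abstract

Dou, Fan and Zhou found the minimax risk of continuous multi-reference alignment with $K$ Fourier frequencies, assuming uniform rotations and a large sample size $N$. We remove both assumptions. Suppose that the Fourier magnitudes are of order one, the noise variance satisfies $\sigma^2\gtrsim K$, and the unknown rotation law has a first Fourier coefficient of modulus at least $\eta$, where $\eta$ is bounded away from 1. Then, for every $N$, the minimax risk is of order
$$\min\Big\{K,\ \frac{\sigma^6}{N},\ \frac{\sqrt K\,\sigma^5}{\eta N},\ \frac{K^2\sigma^4}{\eta^2N}\Big\}.$$
The odd power $\sigma^5$ has no counterpart in fixed dimension. It is attained by using second moments within blocks of frequencies and the bispectrum between blocks. We also determine the rate for each smooth positive rotation density, periodic or not, and the low-noise rate for every rotation law and every $N$. All results allow Fourier decay $k^{-\beta}$ with $\beta<1/2$.

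## 1 Introduction

In multi-reference alignment (MRA), a signal must be recovered from noisy copies, each rotated by an unobserved angle. The problem is a standard simplified model of cryo-electron microscopy. In that application the signal has many coefficients, and the orientations follow an unknown law that is usually not uniform [19].

In fixed dimension, the high-noise risk is governed by the lowest-order moment that identifies the signal. For generic signals it scales as $\sigma^6/N$ under uniform rotations [2, 16]. It scales as $\sigma^4/N$ under an aperiodic law [1].

The dependence on dimension was determined for uniform rotations by Dou, Fan and Zhou [9]. They consider signals with $K$ frequencies and Fourier magnitudes of order $k^{-\beta}$, where $0\le\beta<1/2$. Their Theorems 2.1 and 2.2 give the minimax rates

- $K^{4\beta}\sigma^6/N$, if $\sigma^2\gtrsim K^{1-2\beta}$ and $N\gtrsim K^{6\beta}\sigma^6\log K$;
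- $K\sigma^2/N$, if $\sigma^2\lesssim K^{1-2\beta}/\log K$ and $N\gtrsim K^{1+2\beta}\sigma^2\log K$.

We keep their signal class, loss and noise regimes, and allow an unknown rotation law and any sample size.

**Theorem (Informal).** *Let $N\ge1$, and suppose only that the rotation $\alpha$ satisfies $|\mathbb Ee^{i\alpha}|\ge\eta$, where $\eta\geq 0$ is bounded away from 1.*

*(a) (High noise) If $\sigma^2\gtrsim K^{1-2\beta}$, the minimax risk is of order*
$$K^{1-2\beta}\wedge\frac1N\min\Big\{K^{4\beta}\sigma^6,\ \frac{K^{1/2+3\beta}\sigma^5}{\eta},\ \frac{K^{2+2\beta}\sigma^4}{\eta^2}\Big\}.$$

*(b) (Low noise) If $\sigma^2\lesssim K^{1-2\beta}/\log K$, it is of order $K^{1-2\beta}\wedge(K\sigma^2/N)$.*

The case $\eta=0$ contains both theorems of [9]. It shows that their rates persist down to the sample size at which they reach the trivial risk $K^{1-2\beta}$. In each regime, this sample size is smaller by a factor $K\log K$ than the one required in [9].

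The main new feature is the middle term in (a). To see its origin, take $\beta=0$ and constant $\eta$. Second moments give the phase difference of adjacent frequencies with squared error $\sigma^4/N$. Along a block of $h$ frequencies these errors accumulate to $h\sigma^4/N$. Each block retains one unknown phase, which the bispectrum determines with squared error $\sigma^6/(NKh)$. The two errors balance at $h=\sigma/\sqrt K$, and this is an admissible block length when $K\le\sigma^2\le K^3$. At $\sigma^2=K^2$, the resulting risk is smaller than both the $\sigma^6$ and the $\sigma^4$ term by a factor $\sqrt K$.

Theorem 2.2 shows that the $\sigma^5$ rate holds on this range for every smooth, positive, non-uniform rotation density. Periodicity of the density, which decides the rate in fixed dimension, matters only once $\sigma^2\gg K^{3-2\beta}$.

Our results are information-theoretic, and we do not claim polynomial running time. As in [9], the logarithmic window between the two noise regimes is not covered.

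### 1.1 Further related literature

The closest work on non-uniform laws is by Abbe, Bendory, Leeb, Pereira, Sharon and Singer [1]. For cyclic shifts, they show that two moments suffice when the law is aperiodic or has only a half-turn symmetry, and that shorter periods force the order $\sigma^6$. Drozatz, Bendory and Sharon [10] give second-moment algorithms over $\mathsf{SO}(2)$, and [5] treats $\mathsf{SO}(3)$. These papers do not give minimax rates that are sharp in the dimension. Bigot and Gadat [6] study nonparametric rates when the shift density is known. Romanov, Bendory and Ordentlich [18] find the low-noise sample complexity of discrete MRA under a Gaussian prior as the dimension diverges. Theorem 2.3 is a non-asymptotic minimax counterpart for continuous rotations.

Several tools are borrowed. Chaining phase differences goes back to Knox and Thompson [11], and is related to the frequency marching of [4, 10]. Our stability bound for the bispectrum starts from the Fourier analysis [3] of the Blum–Luby–Rubinfeld linearity test [8]. It supplies the $\ell_2$ stability that was left open in [9, Section 4.2]. We select an estimate by pairwise tests, following Le Cam [12] and Birgé [7], in the median-of-means form of Lugosi and Mendelson [15]. The lower bounds use the $\chi^2$ expansion of [2], the matching of first moments from [1], and the restriction to high frequencies from [9].

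### 1.2 Outline

Section 2 states the results and Section 3 collects elementary bounds. Sections 4 and 5 prove the high-noise and low-noise upper bounds. Section 6 proves the lower bounds. The supporting lemmas are proved in the appendices.

### 1.3 Notation

We write $\mathbb T$ for the complex numbers of modulus one, $\operatorname{sgn}z=z/|z|$ with $\operatorname{sgn}0=1$, and $a\wedge b=\min(a,b)$. Complex vectors carry the real inner product $\langle u,v\rangle=\operatorname{Re}\sum_ku_k\bar v_k$. Constants $C,c>0$ may change from line to line. Neither they nor the constants implicit in $\asymp$ depend on $K,N,\sigma,\eta$ or the signal.

## 2 Model and main results

We identify a mean-zero real function of bandlimit $K\ge2$ with its Fourier coefficients $\theta=(r_ke^{i\phi_k})_{k=1}^K\in\mathbb C^K$. Rotation by $\alpha$ acts as $(g(\alpha)\theta)_k=e^{ik\alpha}\theta_k$. The observations are
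$$y^{(\nu)}=g(\alpha^{(\nu)})\theta+\sigma\varepsilon^{(\nu)},\qquad\nu=1,\dots,N.$$
The angles $\alpha^{(\nu)}$ have law $\rho$, and the real and imaginary parts of the $\varepsilon^{(\nu)}_k$ are standard normal. All these variables are independent, and $\sigma$ is known. Write $\rho_j=\int e^{ij\alpha}\rho(d\alpha)$.

Fix $\beta\in[0,\frac12)$ and $0<\underline c\le\bar c$. All constants may depend on these three numbers. The loss and the signal class are those of [9]:
$$L(\hat\theta,\theta)=\min_\alpha\|\hat\theta-g(\alpha)\theta\|^2,\qquad\Theta_\beta=\{\theta:\underline ck^{-\beta}\le r_k\le\bar ck^{-\beta}\text{ for all }k\}.$$
The function $\sqrt L$ satisfies the triangle inequality. For a class $\mathcal R$ of rotation laws, set
$$\mathfrak M(\mathcal R)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta_\beta,\ \rho\in\mathcal R}\mathbb E_{\theta,\rho}L(\hat\theta,\theta).$$
Let $\mathcal R_\eta$ consist of all probability laws with $|\rho_1|\ge\eta$.

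**Theorem 2.1 (High noise).** *Fix $c_0>0$ and $\eta_0<1$. For all $K\ge2$, $N\ge1$, $\sigma^2\ge c_0K^{1-2\beta}$ and $\eta\in[0,\eta_0]$,*
$$\mathfrak M(\mathcal R_\eta)\asymp K^{1-2\beta}\wedge\frac1N\min\Big\{K^{4\beta}\sigma^6,\ \frac{K^{1/2+3\beta}\sigma^5}{\eta},\ \frac{K^{2+2\beta}\sigma^4}{\eta^2}\Big\},\tag{1}$$
*where $1/0=\infty$ and the constants may depend on $c_0,\eta_0$. A single estimator, which does not depend on $\eta$, attains the upper bound. For $\eta=0$, the same rate holds when $\rho$ is known to be uniform.*

The second result concerns an individual non-uniform law. Its order of rotational symmetry is $d=\gcd\{j\ge1:\rho_j\ne0\}$. Let $[\rho]$ be the class of laws $\rho'$ with $|\rho'_j|=|\rho_j|$ for all $j$, and put $\Sigma_K=\sum_{k=1}^Kk^{1-6\beta}$.

**Theorem 2.2 (High noise, individual laws).** *Let $\rho$ be non-uniform, with a density bounded away from zero and $\sum_jj^2|\rho_j|^2<\infty$. For all $K\ge K_0(\rho)$, $N\ge1$ and $\sigma^2\ge c_0K^{1-2\beta}$,*
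$$\mathfrak M([\rho])\asymp K^{1-2\beta}\wedge\frac1N\Big[\min\big\{K^{1/2+3\beta}\sigma^5,\ K^{2+2\beta}\sigma^4\big\}+\mathbf 1\{d\ge3\}\frac{K^{1-2\beta}\sigma^6}{\Sigma_K}\Big].$$
*The constants may depend on $c_0$ and $\rho$. The upper bound holds for every non-uniform $\rho$.*

The sum $\Sigma_K$ has order $K^{2-6\beta}$ for $\beta<1/3$, order $\log K$ for $\beta=1/3$, and order $1$ for $\beta>1/3$. Thus $\beta=1/3$ is a critical exponent when $d\ge3$.

**Theorem 2.3 (Low noise).** *There is a constant $C_1$ such that, if $\sigma^2\le K^{1-2\beta}/(C_1\log K)$, then for every nonempty class $\mathcal R$ and every $N\ge1$,*
$$\mathfrak M(\mathcal R)\asymp K^{1-2\beta}\wedge\frac{K\sigma^2}N.$$

## 3 Preliminaries

### 3.1 Rescaled parameters

Put
$$P=K^{1-2\beta},\qquad s=K^\beta\sigma,\qquad h_*=\eta s/\sqrt K.$$
Every $\theta\in\Theta_\beta$ has $\|\theta\|^2\asymp P$, so an estimator with values in $\Theta_\beta$ has loss at most $CP$. The high-noise condition reads $s^2\ge c_0K$, and it implies $\sigma^2\ge c_0$. The right side of (1) equals $P(1\wedge N_*/N)$, where
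$$N_*=\frac{s^6}K\min\Big\{1,\frac1{h_*},\frac K{h_*^2}\Big\}\ge cs^4.\tag{2}$$

### 3.2 Bounds for the loss

**Lemma 3.1.** *Let $\theta\in\Theta_\beta$ and $|\alpha|\le\pi$.*

*(a) For every integer $J\ge1$, $\ J^{-1}\sum_{j=1}^J|e^{ij\alpha}-1|^2\asymp(1\wedge J|\alpha|)^2$.*

*(b) $\|g(\alpha)\theta-\theta\|^2\asymp P(1\wedge K|\alpha|)^2$.*

*(c) If $\theta'_k=e^{iv_k}\theta_k$, where $|v_k|\le1$ for all $k$ and $v_k=0$ for $k\le K/2$, then $L(\theta',\theta)\ge cK^{-2\beta}\sum_{k=1}^Kv_k^2$.*

*Proof.* The upper bounds in (a) and (b) are immediate. If $J|\alpha|\ge2\pi$, then $|\sum_je^{ij\alpha}|\le\pi/|\alpha|\le J/2$, so the average in (a) is at least 1. Otherwise each term with $j\le\max(1,J/2)$ is at least $(2j\alpha/\pi)^2$. This proves (a), and (b) follows from $r_k\ge\underline cK^{-\beta}$.

For (c), part (a) gives, for every $\alpha$,
$$\sum_{k\le K}|e^{ik\alpha}-1|^2\le C\sum_{k\le K/2}|e^{ik\alpha}-1|^2\le C\sum_{k\le K}|e^{ik\alpha}-e^{iv_k}|^2.$$
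By the triangle inequality, $\sum_k|e^{iv_k}-1|^2$ is also at most a constant times the last sum. ∎

## 4 Method-of-moments estimator

Throughout this section, $s^2\ge c_0K$. A *word* is a sequence $(j_1,\dots,j_p)$ of nonzero integers, with the negative ones listed first, whose sum $d$ is positive. We assume that
$$\textstyle\sum_a|j_a|<K,\qquad|\rho_{j_a}|\ge\eta>0\quad\text{for all }a.$$
Constants may depend on the word. Theorem 2.1 needs only the word $(1)$, for which $d=1$.

The estimator has three steps. The first two use $n$ samples, and the third uses $n$ fresh samples.

1. Estimate the magnitudes $r_k$ from the power spectrum.
2. Divide the frequencies into blocks of size $h$, and estimate the relative phases within each block from second moments.
3. Fit one remaining phase per block to the bispectrum.

**Theorem 4.1.** *There are $\Theta_\beta$-valued estimators based on $2n$ samples, depending on $\rho$ only through the word, with the following risks for all $\theta\in\Theta_\beta$ and $n\ge1$.*

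*(a) For each integer $1\le h\le K/d$,*
$$\mathbb EL\le\frac{CP}n\Big(s^4+\frac{(h-1)s^4}{\eta^2}+\frac{s^6}{Kh}\Big).$$
*For $h=1$ the middle term is omitted, and $\rho$ may be arbitrary.*

*(b) If $d\le2$, then $\mathbb EL\le CPKs^4/(n\eta^2)$.*

*(c) If $d\ge3$ and $K\ge2d$, then $\mathbb EL\le(CP/n)(Ks^4/\eta^2+\sigma^6/\Sigma_K)$.*

We prove (a) here. Parts (b) and (c) take entire residue classes as blocks, and are proved in Appendix A.4.

### 4.1 Estimation within blocks

Let $\hat r_k$ be the projection of $(n^{-1}\sum_\nu|y_k^{(\nu)}|^2-2\sigma^2)_+^{1/2}$ onto $[\underline ck^{-\beta},\bar ck^{-\beta}]$. We have $|x_+^{1/2}-r|\le|x-r^2|/r$ and $\operatorname{Var}|y_k|^2=4\sigma^2r_k^2+4\sigma^4$. Therefore
$$\mathbb E(\hat r_k-r_k)^2\le Ck^{-2\beta}s^4/n.\tag{3}$$

Extend the vectors to signed frequencies by $y_{-k}=\bar y_k$, $\theta_{-k}=\bar\theta_k$ and $y_0=\theta_0=1$, so that $\phi_{-k}=-\phi_k$. For $a\ne b$, the statistic
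$$M_{a,b}=\frac1n\sum_\nu y_a^{(\nu)}\overline{y_b^{(\nu)}}$$
has mean $\theta_a\bar\theta_b\rho_{a-b}$.

Replacing $\theta$ by $g(\gamma)\theta$ and $\alpha$ by $\alpha-\gamma$ changes neither the data nor the loss. It multiplies $\prod_a\operatorname{sgn}\rho_{j_a}$ by $e^{-id\gamma}$. In the analysis we may thus assume that this product is 1.

Let $-1\le k'\le k\le K$ with $k\equiv k'\pmod d$. Repeating the word $(k-k')/d$ times gives the steps of a walk $k'=k_0,k_1,\dots,k_J=k$, which stays in $[-K,K]$. Define
$$W_{k',k}=\prod_{t=1}^J\operatorname{sgn}M_{k_t,k_{t-1}}.$$

**Lemma 4.2.** $\ \mathbb E|W_{k',k}-e^{i(\phi_k-\phi_{k'})}|^2\le C(k-k')s^4/(n\eta^2)$.

Cut $\{1,\dots,K\}$ into consecutive intervals of length $hd$, the last possibly shorter. Split each interval into residue classes modulo $d$, and call the resulting sets *blocks*. Their number $m$ satisfies $d\le K/h\le m\le2K/h$. Blocks of size exactly $h$ cover at least $K/2$ frequencies.

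Let $b(k)$ be the least element of the block containing $k$, and set
$$w_k=\hat r_kW_{b(k),k},\qquad\mathcal S=\{(\zeta_{b(k)}w_k)_{k=1}^K:\zeta\in\mathbb T^m\}\subset\Theta_\beta.$$
The set $\mathcal S$ contains the point $\theta^\circ_k=e^{i\phi_{b(k)}}w_k$. By (3) and Lemma 4.2,
$$\mathbb E\|\theta^\circ-\theta\|^2\le\frac{CP}n\Big(s^4+\frac{(h-1)s^4}{\eta^2}\Big).\tag{4}$$

### 4.2 Aligning the blocks

Let $\mathcal I=\{(k,l):k,l\ge1,\ k+l\le K\}$. On this index set, define the bispectrum and a weighted version of it:
$$B(\theta)_{k,l}=\theta_k\theta_l\bar\theta_{k+l},\qquad T(\theta)_{k,l}=l^\beta(k+l)^\beta B(\theta)_{k,l}.$$
Both are invariant under rotation. The following stability bound is global, so no pilot estimate will be needed.

**Lemma 4.3.** *(a) For each $f:\mathbb Z_q\to\mathbb T$ there is a character $\chi$ of $\mathbb Z_q$ such that*
$$\sum_a|f(a)-\chi(a)|^2\le\frac1q\sum_{a,b}|f(a+b)-f(a)f(b)|^2.$$

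*(b) For each $z\in\mathbb T^K$,*
$$\min_\alpha\sum_{k=1}^Kk^{-2\beta}|z_k-e^{ik\alpha}|^2\le\frac CK\sum_{(k,l)\in\mathcal I}k^{-2\beta}|z_{k+l}-z_kz_l|^2.$$

**Lemma 4.4.** *Let $\theta,\theta'\in\Theta_\beta$.*

*(a) $\|T(\theta)-T(\theta')\|^2\le CK\,L(\theta,\theta')$.*

*(b) If $|\theta_k|=|\theta'_k|$ for all $k$, then $\|T(\theta)-T(\theta')\|^2\ge cK\,L(\theta,\theta')$.*

*(c) A sample $y$ satisfies $\mathbb EB(y)=B(\theta)$ and $\operatorname{Var}\langle a,B(y)\rangle\le C\sigma^6\|a\|^2$ for all $a\in\mathbb C^{\mathcal I}$.*

The next two lemmas show that fitting over $\mathcal S$ costs only its dimension, with no logarithmic factor. Say that a pseudometric space has *dimension $(D,A)$* if, for all $\delta>0$ and $t\ge1$, each ball of radius $t\delta$ contains at most $(At)^D$ points with pairwise distances at least $\delta$.

**Lemma 4.5.** *For every $w\in\Theta_\beta$, the space $(\mathcal S,\sqrt L)$ has dimension $(2m,C)$.*

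**Lemma 4.6.** *Let $\mathcal T$ be a bounded subset of a Euclidean space with dimension $(D,A)$, where $D$ is a positive integer and $A\ge1$. Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and $\operatorname{Var}\langle a,X_1\rangle\le\tau^2\|a\|^2$ for all $a$. If $n\ge D+3$, there is an estimator $\hat\mu\in\mathcal T$, constructed from the data and $(\mathcal T,D,A,\tau)$, with*
$$\mathbb E\|\hat\mu-\mu\|^2\le C\big(\operatorname{dist}(\mu,\mathcal T)^2+A^2D\tau^2/n\big).$$

*Proof of Theorem 4.1(a).* If $n<2m+3$, output $w$. In this case $s^6/(Khn)\ge cs^6/K^2\ge c$, so the bound is trivial.

Otherwise condition on the first $n$ samples. By Lemmas 4.4(a,b) and 4.5, the set $\mathcal T=T(\mathcal S)$ has dimension $(2m,C)$. Apply Lemma 4.6 to the values $T(y^{(\nu)})$ of the fresh samples. By Lemma 4.4(c), we may take $\mu=T(\theta)$ and $\tau^2=CK^{4\beta}\sigma^6$. We obtain $\hat\theta\in\mathcal S$ with
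$$\mathbb E\big[\|T(\hat\theta)-T(\theta^\circ)\|^2\mid w\big]\le C\big(K\|\theta^\circ-\theta\|^2+mK^{4\beta}\sigma^6/n\big).$$
The vectors $\hat\theta$ and $\theta^\circ$ have the same magnitudes. Lemma 4.4(b) and the triangle inequality give
$$\mathbb EL(\hat\theta,\theta)\le C\,\mathbb E\|\theta^\circ-\theta\|^2+\frac{CK^{4\beta}\sigma^6}{hn}.$$
Now use (4) and $K^{4\beta}\sigma^6=Ps^6/K$. ∎

### 4.3 Choosing the block length

Both upper bounds are trivial for $N\le2$, so let $n=\lfloor N/3\rfloor\ge1$.

*Proof of Theorem 2.1, upper bound.* The rate is non-increasing in $\eta$, so we may analyze the estimator with $\eta=|\rho_1|$. From a separate set of $n$ samples compute
$$\hat h=\frac s{\bar c\sqrt K}\Big|\frac1n\sum_\nu y_1^{(\nu)}\Big|.$$
Use the word $(1)$. If $\hat h\le K$, apply Theorem 4.1(a) with $h=\max(1,\lfloor\hat h\rfloor)$. Otherwise apply Theorem 4.1(b).

Put $h_0=h_*r_1/\bar c\asymp h_*$. Then $\mathbb E(\hat h-h_0)^2\le Cs^2\sigma^2/(Kn)$. By Chebyshev's inequality and (2), the event $|\hat h-h_0|>\frac12\max(1,h_0)$ has probability at most
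$$\frac{Cs^2\sigma^2}{Kn\max(1,h_*)^2}\le\frac{CN_*}n.$$
It therefore contributes at most $CPN_*/n$ to the risk.

Outside this event there are two cases. If $h_0\le1$, then $h=1$ and $N_*\asymp s^6/K$, so Theorem 4.1(a) gives risk at most $CPN_*/n$. If $h_0>1$, then $\hat h\asymp h_*\geq 1$. Since $s^4\le s^4/\eta^2=s^6/(Kh_*^2)$, the conditional risk is at most $CPs^6/(nKh_*)$ when $\hat h\le K$, and at most $CPs^6/(nh_*^2)$ when $\hat h>K$. Both bounds are at most $CPN_*/n$. Finally, the loss never exceeds $CP$. ∎

*Proof of Theorem 2.2, upper bound.* By Bézout's identity, there is a word with sum $d$ whose entries all satisfy $\rho_j\ne0$. The same word and the same $\eta>0$ serve for every law in $[\rho]$. Take $K_0$ larger than $2\sum_a|j_a|$.

If $s^2\le K^3$, choose $h\asymp s/\sqrt K$ in Theorem 4.1(a). This gives risk $CPs^5/(\sqrt KN)$. If $s^2>K^3$, apply part (b) or (c). ∎

## 5 Maximum likelihood estimator

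Let $p_\theta$ be the density of one sample under uniform rotations. We maximize this likelihood over a finite net. Since $p_\theta(y)$ is invariant under rotations of $y$, the law of the estimator does not depend on $\rho$. We may therefore take $\rho$ to be uniform.

The analysis rests on a bound for the Hellinger affinity that holds at all distances.

**Lemma 5.1.** *If $C_1$ is large enough and $\sigma^2\le P/(C_1\log K)$, then for all $\theta,\theta'\in\Theta_\beta$,*
$$\int\sqrt{p_\theta p_{\theta'}}\le\exp\big(-cL(\theta,\theta')/\sigma^2\big).$$

*Proof of Theorem 2.3, upper bound.* Set $\delta^2=K\sigma^2/N$. Let $\hat\theta$ maximize the likelihood over a maximal $\delta$-separated subset of $(\Theta_\beta,\sqrt L)$. Choose a net point $\theta_0$ with $L(\theta_0,\theta)\le\delta^2$.

For $t\ge1$, at most $(5t)^{2K}$ net points lie within $2t\delta$ of $\theta_0$. To see this, rotate each of them into the Euclidean ball of that radius and compare volumes. Under $p_{\theta_0}^{\otimes N}$, a point $\theta'$ has likelihood at least that of $\theta_0$ with probability at most $(\int\sqrt{p_{\theta'}p_{\theta_0}})^N$, by Markov's inequality. Hence, for $t$ above a large constant, the event $E_t=\{L(\hat\theta,\theta_0)\ge t^2\delta^2\}$ satisfies
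$$\mathbb P_{\theta_0}(E_t)\le\sum_{j\ge0}(5\cdot2^jt)^{2K}e^{-cK4^jt^2}\le e^{-c'Kt^2}.$$

Revealing the rotation can only increase the $\chi^2$ divergence, so $\int p_\theta^2/p_{\theta_0}\le e^{\delta^2/\sigma^2}$. By Cauchy–Schwarz, $\mathbb P_\theta(E_t)\le e^{K/2}e^{-c'Kt^2/2}$. Integrating this bound over $t$ above a large constant gives $\mathbb EL(\hat\theta,\theta)\le C\delta^2$. The loss is also at most $CP$. ∎

## 6 Minimax lower bounds

We use Assouad's lemma, combined with Pinsker's inequality, in the following form [20, Chapter 2]. Let models be indexed by $\tau\in\{0,1\}^m$, with $L(\theta^\tau,\theta^{\tau'})\ge\Delta\sum_b|\tau_b-\tau'_b|$. Let $D_b$ bound the one-sample Kullback–Leibler divergence between any two models that differ only in coordinate $b$. Then
$$\frac Nm\sum_bD_b\le\frac12\quad\Longrightarrow\quad\inf_{\hat\theta}\max_\tau\mathbb E_\tau L(\hat\theta,\theta^\tau)\ge\frac{m\Delta}{16}.\tag{5}$$

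Second moments detect abrupt changes of phase, so we perturb the phases by slowly varying tents. Fix an integer $1\le h\le K/2$ and an amplitude $\kappa\in(0,1]$. Choose $m=\lfloor K/(2h)\rfloor\asymp K/h$ disjoint intervals $\{a_b+1,\dots,a_b+h\}$ in $(K/2,K]$. Define odd sequences $v^b:\mathbb Z\to\mathbb R$ by
$$v^b_{a_b+t}=\kappa\min(t,h+1-t)/h\qquad(1\le t\le h),$$
with $v^b_k=0$ at all other $k\ge0$.

For an odd sequence $u$, write $\theta^u_k=\underline ck^{-\beta}e^{iu_k}$. By Lemma 3.1(c), the signals with $u=\sum_b\tau_bv^b$ satisfy the separation condition with
$$m\Delta\ge cmK^{-2\beta}h\kappa^2\ge c'P\kappa^2.\tag{6}$$

*Proof of Theorem 2.3, lower bound.* Fix any $\rho\in\mathcal R$ and take $h=1$. Revealing the rotations shows that $D_b\le C\kappa^2/s^2$. Apply (5) and (6) with $\kappa^2=c(1\wedge s^2/N)$. ∎

In high noise we also perturb the rotation law, so that the first moment stays fixed. Suppose that $\rho$ has density at least $a_0>0$ with respect to the uniform law, and that
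$$H^2:=\sum_{j\in\mathbb Z}j^2|\rho_j|^2\le H_0^2.$$
The constants below depend on $\rho$ only through $a_0$ and $H_0>0$.

For odd $u$ with $\|u\|_\infty\le\kappa_0:=1\wedge a_0/(4H_0)$, set $\rho^u_j=\rho_je^{-iu_j}$. This changes the density by at most $\kappa_0\sum_{j\ne0}|\rho_j|\le2\kappa_0H\le a_0/2$. Hence $\rho^u$ is a probability law in $[\rho]$ with density at least $a_0/2$. Let $p_u$ be the density of a sample under $(\theta^u,\rho^u)$.

Put $\lambda=\|\theta^0\|^2/\sigma^2\asymp K/s^2$. Let $k_1,k_2,\dots$ be independent random frequencies in $\{\pm1,\dots,\pm K\}$, with probabilities $\mu_k$ proportional to $|k|^{-2\beta}$. Writing $S=k_1+\dots+k_q$, define
$$Q_q(v)=\mathbb E\big[|\rho_S|^2(v_{k_1}+\dots+v_{k_q}-v_S)^2\big],\qquad Q(v)=\sum_{q\ge2}\frac{\lambda^q}{q!}Q_q(v).$$

**Lemma 6.1.** *If $s^2\ge c_0K$, then $D_{\rm KL}(p_u\|p_{u'})\le CQ(u-u')$ for all $u,u'$ as above.*

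**Lemma 6.2.** *Let $s^2\ge c_0K$.*

*(a) The tents satisfy*
$$\frac1m\sum_bQ(v^b)\le C\kappa^2\Big(\frac{H^2}{hs^4}+\frac{Kh}{s^6}\Big).$$

*(b) If $\rho$ has symmetry order $d\ge3$ and $v_k=\kappa\sin(2\pi k/d)$, then $Q(v)\le C\kappa^2\Sigma_K/\sigma^6$.*

*Proof of Theorems 2.1 and 2.2, lower bounds.* Take $\kappa\le\kappa_0$ as large as (5) and the two lemmas permit. By (6), for each integer $1\le h\le K/2$,
$$\mathfrak M([\rho])\ge cP\Big[1\wedge\frac1N\Big(\frac{H^2}{hs^4}+\frac{Kh}{s^6}\Big)^{-1}\Big].\tag{7}$$

For Theorem 2.1, take the Poisson kernel $\rho_j=\eta^{|j|}$, which is the uniform law when $\eta=0$. Its density is at least $(1-\eta_0)/2$. Moreover $H\le C\eta$ and $[\rho]\subset\mathcal R_\eta$. The expression in parentheses in (7) is at most $CKs^{-6}(h_*^2/h+h)$. Let $h$ be an integer in $[1,K/2]$ nearest to $h_*$. Then
$$h_*^2/h+h\le C\max(1,h_*,h_*^2/K),$$
and (7) gives the lower bound in (1).

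For Theorem 2.2, $H$ is a constant. The same choice with $h_*=s/\sqrt K$ gives the term containing the minimum. If $d\ge3$, we also compare $u=0$ with the sequence $v$ of Lemma 6.2(b). There are at least $cK^2$ pairs $(k,l)\in\mathcal I$ with $k\equiv l\equiv1\pmod d$, where $c$ now depends on $d$. For each of them,
$$v_k+v_l-v_{k+l}=2\kappa\sin\tfrac{2\pi}d\big(1-\cos\tfrac{2\pi}d\big)\in[c\kappa,3\kappa].$$
Thus $\|T(\theta^v)-T(\theta^0)\|^2\ge cK^{2-2\beta}\kappa^2$, and Lemma 4.4(a) gives $L(\theta^v,\theta^0)\ge cP\kappa^2$. Apply (5) with $m=1$ and $\kappa^2=c(1\wedge\sigma^6/(N\Sigma_K))$. The larger of the two lower bounds has the stated order. ∎

**Remark 6.3.** For $\eta\le1/4$, the density $1+2\eta\cos\alpha$ may replace the Poisson kernel. The tents leave this law unchanged, so the rate (1) holds for it even when it is known.

## Appendix A. Proofs for method-of-moments estimation

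### A.1 Estimation of relative phases

*Proof of Lemma 4.2.* Write $y_a=e^{ia\alpha}\theta_a(1+\xi_a)$. The variables $\xi_1,\dots,\xi_K$ are independent circular Gaussians, independent of $\alpha$, with $\mathbb E|\xi_a|^2\le Cs^2$. Also $\xi_{-a}=\bar\xi_a$ and $\xi_0=0$.

For the step $(a,b)=(k_t,k_{t-1})$, we have $M_{a,b}=\theta_a\bar\theta_b\rho_{a-b}(1+\delta_t)$. Here $\delta_t=\delta'_t+\delta''_t$, and the two terms are the sample averages of
$$\frac{e^{i(a-b)\alpha}-\rho_{a-b}}{\rho_{a-b}}\qquad\text{and}\qquad\frac{e^{i(a-b)\alpha}(\xi_a+\bar\xi_b+\xi_a\bar\xi_b)}{\rho_{a-b}}.$$
The second expression is centered given $\alpha$. This includes the case $b=-a$, since $\mathbb E\xi_a^2=0$. Hence $\mathbb E|\delta'_t|^2\le1/(n\eta^2)$ and $\mathbb E|\delta''_t|^2\le Cs^4/(n\eta^2)$.

Two of the variables $\delta''_t$ are uncorrelated if their sets $\{|a|,|b|\}$ are disjoint. The walk visits each site a bounded number of times, so each $\delta''_t$ is correlated with boundedly many others. Since $J\le C(k-k')\le Cs^4$,
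$$\mathbb E\Big|\sum_t\delta_t\Big|^2+\sum_t\mathbb E|\delta_t|^2\le\frac{C(J^2+Js^4)}{n\eta^2}\le\frac{C(k-k')s^4}{n\eta^2}.$$

For every $\delta\in\mathbb C$ we have $|\operatorname{sgn}(1+\delta)-e^{i\operatorname{Im}\delta}|\le C|\delta|^2$. This follows from Taylor expansion for $|\delta|\le1/2$ and is trivial otherwise. Using $(2\wedge(x+y))^2\le2x^2+4y$ for $x,y\ge0$, we get
$$\Big|\prod_t\operatorname{sgn}(1+\delta_t)-1\Big|^2\le2\Big|\sum_t\delta_t\Big|^2+C\sum_t|\delta_t|^2.$$
The left side equals $|W_{k',k}-e^{i(\phi_k-\phi_{k'})}|^2$. ∎

### A.2 Stability of the bispectrum

*Proof of Lemma 4.3.* (a) This is the argument of [3]. Let $\hat f(\chi)=q^{-1}\sum_af(a)\overline{\chi(a)}$, so that $\sum_\chi|\hat f(\chi)|^2=1$. Then
$$q^{-2}\sum_{a,b}|f(a+b)-f(a)f(b)|^2=2-2\sum_\chi|\hat f(\chi)|^2\operatorname{Re}\hat f(\chi)\ge\min_\chi\big(2-2\operatorname{Re}\hat f(\chi)\big).$$
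The last expression is $\min_\chi q^{-1}\sum_a|f(a)-\chi(a)|^2$.

(b) Put $D(k,l)=|z_{k+l}-z_kz_l|$ and $\mathcal D=\sum_{\mathcal I}D(k,l)^2$. The interval $(3K/4,K]$ contains at least $K/4$ integers. One of them, $q$, therefore satisfies
$$\sum_{l<q}D(l,q-l)^2\le4\mathcal D/K.$$
Multiplying each $z_k$ by $e^{ik\gamma}$ changes neither side of (b), so assume $z_q=1$. Define $f:\mathbb Z_q\to\mathbb T$ by $f(k)=z_k$ for $1\le k\le q$.

For $1\le k,l\le q$, the defect $|f(k+l)-f(k)f(l)|$ equals $D(k,l)$ if $k+l\le q$, and vanishes if $l=q$. In the remaining case it is
$$|z_{k+l-q}-z_kz_l|\le|z_{k+l-q}-z_k\bar z_{q-l}|+|\bar z_{q-l}-z_l|=D(k+l-q,q-l)+D(l,q-l).$$
The squared defects thus sum to at most $11\mathcal D$. By (a), there is an $\alpha$ for which $u_k=|z_k-e^{ik\alpha}|$ satisfies $\sum_{k\le q}u_k^2\le11\mathcal D/q$.

For $q<k\le K$, at least $K/2$ indices $l$ have $1\le l,k-l\le q$. Each gives $u_k\le D(l,k-l)+u_l+u_{k-l}$. Therefore
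$$\frac K2u_k^2\le3\sum_{l<k}D(l,k-l)^2+6\sum_{l\le q}u_l^2.$$
Summing over $k$ yields $U:=\sum_{k\le K}u_k^2\le C\mathcal D/K$.

It remains to insert the weights. For $k\le K/2$ and $l\le K-k$ we have $u_k\le D(k,l)+u_l+u_{k+l}$. Hence $\frac K2u_k^2\le3\sum_lD(k,l)^2+6U$. For $k>K/2$ we have $k^{-2\beta}\le2K^{-2\beta}$. Together with $\sum_kk^{-2\beta}\le CP$, these bounds give
$$\sum_kk^{-2\beta}u_k^2\le\frac6K\sum_{\mathcal I}k^{-2\beta}D(k,l)^2+CK^{-2\beta}U.$$
Finally, $K^{-2\beta}\mathcal D\le\sum_{\mathcal I}k^{-2\beta}D(k,l)^2$. ∎

*Proof of Lemma 4.4.* (a) Rotate $\theta'$ so that $v=\theta-\theta'$ has $\|v\|^2=L(\theta,\theta')$. Changing one factor at a time gives
$$|T(\theta)_{k,l}-T(\theta')_{k,l}|\le C\big(|v_k|+(K/k)^\beta(|v_l|+|v_{k+l}|)\big).$$
Square and sum, using $\sum_k(K/k)^{2\beta}\le CK$.

(b) With $z_k=\theta'_k/\theta_k$, the same difference is at least $\underline c^3k^{-\beta}|z_{k+l}-z_kz_l|$. Apply Lemma 4.3(b).

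(c) By invariance, $B(y)$ has the law of $B(\theta+\sigma\varepsilon)$. Expand $\sum_{\mathcal I}\bar a_{k,l}(B(\theta+\sigma\varepsilon)-B(\theta))_{k,l}$ into seven sums, according to which factors are noise. Since $k+l\notin\{k,l\}$, no monomial contains both a variable and its conjugate. By circular symmetry, the monomials are centered and distinct ones are orthogonal.

In each quadratic or cubic sum, a monomial arises from at most two pairs $(k,l)$. These sums have second moment at most $C(\sigma^4+\sigma^6)\|a\|^2$. By Cauchy–Schwarz, each linear sum has second moment at most $2\sigma^2\bar c^2\|\theta\|^2\|a\|^2$. Both bounds are at most $C\sigma^6\|a\|^2$, because $\sigma^2\ge c_0P\ge c_0$. ∎

### A.3 Selection of the block phases

*Proof of Lemma 4.5.* Fix a center $\vartheta\in\mathcal S$ and put $R=t\delta$. The set $\mathcal S$ lies in a subspace of real dimension $2m$, and separation in $\sqrt L$ implies Euclidean separation. So a Euclidean ball of radius $CR$ contains at most $(C't)^{2m}$ of the separated points. It suffices to cover these points by $Cm$ such balls.

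If $h=1$, then $\mathcal S$ is closed under rotation. We rotate each point into the Euclidean ball of radius $R$ about $\vartheta$.

Let $h\ge2$, and suppose that $\vartheta'\in\mathcal S$ satisfies $\|\vartheta'-g(\alpha)\vartheta\|\le R$. On a block $b$ of size $h$, the ratio $\vartheta'_k/\vartheta_k$ is a constant $\zeta$. For $1\le j\le h/2$, the block contains at least $h/2$ pairs $(k,k+jd)$. Hence
$$\frac h2|e^{ijd\alpha}-1|^2\le4\sum_{k\in b}|\zeta-e^{ik\alpha}|^2.$$
Average over $j$, apply Lemma 3.1(a), and sum over these blocks. This gives $R^2\ge cP(1\wedge h|x|)^2$, where $x\in[-\pi,\pi]$ and $x\equiv d\alpha\pmod{2\pi}$.

If $R^2\ge cP$, one ball of radius $CR$ covers $\mathcal S$. Otherwise $\alpha$ lies in a union of $d\le m$ arcs of total length at most $CR/(h\sqrt P)$. The curve $\alpha\mapsto g(\alpha)\vartheta$ has speed at most $CK\sqrt P$. The images of these arcs thus have total length at most $CKR/h\le CmR$. Their $R$-neighborhood is covered by $Cm$ balls of radius $2R$. ∎

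*Proof of Lemma 4.6.* Form $G=D+3$ disjoint groups of $q=\lfloor n/G\rfloor$ observations. Let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal T$, where $\delta=16A\tau/\sqrt q$.

For $x,x'\in\mathcal N$, say that $x'$ *beats* $x$ if at least half of the group means are at least as close to $x'$ as to $x$. Let $R(x)$ be the largest distance from $x$ to a point that beats it, and let $\hat\mu$ minimize $R$. Let $x_0\in\mathcal N$ be nearest to $\mu$. One of $\hat\mu,x_0$ beats the other, so
$$\|\hat\mu-x_0\|\le\max(R(\hat\mu),R(x_0))=R(x_0).$$

Suppose that $x\neq x_0$ and $r=\|x-x_0\|\ge4\|\mu-x_0\|$. A group mean $\bar X$ can favor $x$ only if $\langle\bar X-\mu,(x-x_0)/r\rangle\ge r/4$. This has probability at most $16\tau^2/(qr^2)$. Hence $x$ beats $x_0$ with probability at most
$$2^G\Big(\frac{16\tau^2}{qr^2}\Big)^{G/2}=\Big(\frac\delta{2Ar}\Big)^G.$$
For $t\ge1$, at most $(2At)^D$ net points have $t\delta\le r<2t\delta$. Summing over dyadic shells gives
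$$\mathbb P\big(R(x_0)\ge\max(t\delta,4\|\mu-x_0\|)\big)\le t^{-3}.$$
Integrate this bound, and use $\|\mu-x_0\|\le\operatorname{dist}(\mu,\mathcal T)+\delta$ and $\delta^2\le CA^2D\tau^2/n$. ∎

### A.4 Residue classes as blocks

*Proof of Theorem 4.1(b).* If $d$ divides $k$, set $\hat\theta_k=\hat r_kW_{0,k}$. If $d=2$ and $k$ is odd, set $\hat\theta_k=\hat r_k\omega W_{1,k}$, where $\omega$ is a fixed square root of $W_{-1,1}$. We have $\min_\pm|\omega\mp e^{i\phi_1}|\le|W_{-1,1}-e^{2i\phi_1}|$. A common change of sign at the odd frequencies is the rotation $g(\pi)$, which does not affect the loss. The claim follows from (3) and Lemma 4.2. ∎

*Proof of Theorem 4.1(c).* Let $a(k)\in\{1,\dots,d\}$ be the residue of $k$. Put $w_k=\hat r_kW_{a(k),k}$ and $\theta^\circ_k=\zeta_{a(k)}w_k$, where $\zeta_a=e^{i\phi_a}$ is regarded as a function on $\mathbb Z_d$. By (3) and Lemma 4.2, $\mathbb E|\theta^\circ_k/\theta_k-1|^2\le CKs^4/(n\eta^2)$ for every $k$. These ratios are bounded, and $\sum_{k+l=j}(klj)^{-2\beta}\le Cj^{1-6\beta}$. Thus
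$$\mathbb E\|B(\theta^\circ)-B(\theta)\|^2\le C\Sigma_KKs^4/(n\eta^2).\tag{8}$$

For $a,b\in\mathbb Z_d$, let $\mathcal I_{ab}$ consist of the pairs in $\mathcal I$ with $k\equiv a$ and $l\equiv b$. Let $\hat B$ be the average of $B(y^{(\nu)})$ over $n$ fresh samples, and define
$$\hat\gamma_{ab}=\sum_{\mathcal I_{ab}}\hat B_{k,l}\overline{B(w)_{k,l}}\Big/\sum_{\mathcal I_{ab}}|B(w)_{k,l}|^2.$$
Each $j\in(d,K]$ with $j\equiv a+b$ contributes at least $cj^{1-6\beta}$ to the denominator through the pairs with $k+l=j$. Since $K\ge2d$, the denominator is at least $c\Sigma_K$.

Replacing $\hat B$ by $B(\theta^\circ)$ would give exactly $\zeta_a\zeta_b\bar\zeta_{a+b}$. By Lemma 4.4(c), Cauchy–Schwarz and (8), the quantity $Z=\sum_{a,b}|\hat\gamma_{ab}-\zeta_a\zeta_b\bar\zeta_{a+b}|^2$ satisfies
$$\mathbb EZ\le\frac Cn\Big(\frac{\sigma^6}{\Sigma_K}+\frac{Ks^4}{\eta^2}\Big).$$

Let $\hat\zeta\in\mathbb T^d$ minimize this sum of squares in place of $\zeta$, and output $\hat\theta_k=\hat\zeta_{a(k)}w_k$. The squared defects of $f=\hat\zeta/\zeta$ sum to at most $4Z$. By Lemma 4.3(a), $f$ is within squared distance $4Z/d$ of a character of $\mathbb Z_d$. Such a character acts as a rotation by a multiple of $2\pi/d$. Hence $L(\hat\theta,\theta^\circ)\le CPZ$, and the triangle inequality completes the proof. ∎

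## Appendix B. Proofs for maximum likelihood estimation in low noise

Divide the data and all signals by $\sigma$, and put $R^2=P/\sigma^2\ge C_1\log K$. Signals now have norm of order $R$. With $\psi(\alpha)=1\wedge K|\alpha|$ for $|\alpha|\le\pi$, Lemma 3.1(b) reads $\|g(\alpha)\theta-\theta\|\asymp R\psi(\alpha)$. The constants below do not depend on $C_1$, once it is large enough.

**Lemma B.1.** *Suppose that $\|\theta'-\theta\|^2=L(\theta',\theta)$, and let $y=\theta+\varsigma\varepsilon$ with $\varsigma\in\{1,\sqrt2\}$. For all $t\ge0$,*
$$\mathbb P\big(\exists\alpha:\ \|g(\alpha)\theta'-\theta\|\ge t,\ \ \|y-g(\alpha)\theta'\|\le\|y-\theta\|\big)\le Ce^{-ct^2}.$$

*Proof.* We may assume that $t$ exceeds a large constant. Let $x(\alpha)=g(\alpha)\theta'-\theta$. The second condition in the event says that $\varsigma\langle\varepsilon,x(\alpha)\rangle\ge\|x(\alpha)\|^2/2$. Since $\|x(0)\|\le\|x(\alpha)\|$,
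$$2\|x(\alpha)\|\ge\|g(\alpha)\theta'-\theta'\|\ge cR\psi(\alpha).$$

Cut $[-\pi,\pi]$ at the multiples of $1/(K\|\theta'\|)$. This produces at most $CKR$ arcs, indexed by $j\in\mathbb Z$ outward from 0. On each arc the curve $x$ has length at most 1. Its maximal norm $b_j$ on the $j$th arc is at least $c\min(|j|-1,R)$.

Only arcs with $b_j\ge t$ matter. On such an arc, $\|x\|\ge b_j-1$. The supremum of $\langle\varepsilon,x\rangle$ over the arc has mean at most 1, by the length bound, and is $b_j$-Lipschitz in $\varepsilon$. Gaussian concentration bounds the probability for this arc by $e^{-2cb_j^2}$. The total is at most
$$e^{-ct^2}\sum_je^{-cb_j^2}\le Ce^{-ct^2}\big(1+KRe^{-c'R^2}\big)\le C'e^{-ct^2}.\qquad∎$$

*Proof of Lemma 5.1.* Rotate $\theta'$ so that $v=\theta'-\theta$ has norm $b=\sqrt{L(\theta,\theta')}$.

*Large distances.* Let $A$ be the rotation-invariant set of points at least as close to the orbit of $\theta'$ as to the orbit of $\theta$. Lemma B.1 bounds both $\mathbb P_\theta(A)$ and $\mathbb P_{\theta'}(A^c)$ by $Ce^{-cb^2}$. The affinity is at most $\mathbb P_\theta(A)^{1/2}+\mathbb P_{\theta'}(A^c)^{1/2}$. This proves the claim when $b$ exceeds a constant $b_0$.

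*Small distances.* Let $0<b\le b_0$. We split one observation into two by adding and subtracting noise, as in [13, 17]. Put $y^\pm=y\pm\varepsilon'$, where $\varepsilon'$ is an independent copy of the noise. Let $\hat\alpha$ minimize $\|y^+-g(\alpha)\theta\|$, with ties broken uniformly at random, and set
$$F=\langle y^-,g(\hat\alpha)v\rangle-\langle\theta,v\rangle.$$
The law of $F$ does not depend on the latent rotation. We may therefore compute it under $y=\theta+\varepsilon$ and $y=\theta'+\varepsilon$, writing $\mathbb E$ and $\mathbb E'$ for the two expectations. In both cases $y^+$ and $y^-$ are independent, with covariance $2I$.

Lemma B.1, applied with both signals equal to $\theta$, gives $\mathbb E\psi(\hat\alpha)^8\le CR^{-8}$. The likelihood ratio $Z$ between the two laws of $y^+$ satisfies $\mathbb E(Z-1)^2=e^{b^2/2}-1\le Cb^2$. By Cauchy–Schwarz, $\mathbb E'\psi(\hat\alpha)^4\le CR^{-4}$.

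Let $f(\alpha)=\langle\theta,g(\alpha)v-v\rangle$. The optimal alignment of $\theta'$ gives $f'(0)=0$. Taylor expansion for $K|\alpha|\le1$, and the trivial bounds otherwise, yield
$$|f(\alpha)|\le CRb\,\psi(\alpha)^2,\qquad\langle v,g(\alpha)v\rangle\ge b^2(1-2\psi(\alpha)^2).$$
In particular, $f(\hat\alpha)$ has second moment at most $Cb^2/R^2$ under both laws.

Given $\hat\alpha$, the statistic $F$ has variance $2b^2$. Its conditional mean is $f(\hat\alpha)$ under $\theta$, and $f(\hat\alpha)+\langle v,g(\hat\alpha)v\rangle$ under $\theta'$. Thus $\mathbb EF^2+\mathbb E'F^2\le Cb^2$. For large $C_1$ we also have
$$\mathbb E'F-\mathbb EF\ge b^2(1-CR^{-2})-|\mathbb E(Z-1)f(\hat\alpha)|\ge b^2(1-C/R)\ge b^2/2.$$
By Cauchy–Schwarz,
$$(\mathbb E'F-\mathbb EF)^2\le2(\mathbb EF^2+\mathbb E'F^2)\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2.$$
The integral is therefore at least $cb^2$, and the affinity is at most $1-cb^2/2\le e^{-cb^2/2}$. ∎

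## Appendix C. Proofs for the minimax lower bounds

*Proof of Lemma 6.1.* Let $\varphi$ be the density of $\sigma\varepsilon$. The law $\rho^{u'}$ dominates $a_0/2$ times the uniform law, under which $g(\alpha)$ has mean zero. Jensen's inequality gives $p_{u'}\ge\frac{a_0}2e^{-\lambda/2}\varphi$. Since $\lambda\le C$,
$$D_{\rm KL}(p_u\|p_{u'})\le\chi^2(p_u\|p_{u'})\le C\int(p_u-p_{u'})^2/\varphi.$$

We use the identities
$$\int\frac{\varphi(y-x)\varphi(y-x')}{\varphi(y)}\,dy=e^{\langle x,x'\rangle/\sigma^2},\qquad\langle x,x'\rangle=\frac12\sum_{0<|k|\le K}x_k\overline{x'_k}.$$
Expanding the exponential and integrating over the two rotations gives
$$\int\frac{(p_u-p_{u'})^2}\varphi=\sum_{q\ge1}\frac1{q!(2\sigma^2)^q}\sum_{k_1,\dots,k_q}\Big|\rho^u_S\prod_t\theta^u_{k_t}-\rho^{u'}_S\prod_t\theta^{u'}_{k_t}\Big|^2.$$
With $v=u-u'$, the two terms inside the modulus have equal magnitudes, and their phases differ by $\sum_tv_{k_t}-v_S$. This difference vanishes for $q=1$. Now use $|e^{ix}-1|\le|x|$ and $|\theta^0_k|^2/(2\sigma^2)=\lambda\mu_k$. ∎

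*Proof of Lemma 6.2.* We use $\sum_j|\rho_j|^2\le1+H_0^2$ and $\mu_k\le CK^{-1}(K/|k|)^{2\beta}\le C/|k|$.

(a) Let $A_q$ be the event $\max_{t\le q}|k_t|>K/(2q)$. Given all frequencies but one, at most one value of the remaining frequency yields $S=j$. A union bound over the index of a large frequency gives
$$\mathbb P(S=j,\ A_q)\le Cq^2/K\qquad\text{for all }j.\tag{9}$$

Put $X_b=\sum_tv^b_{k_t}-v^b_S$. The tents have disjoint supports in $\{|k|>K/2\}$. Hence $\sum_bX_b^2\le(q+1)^2\kappa^2\mathbf 1_{A_q}$. By (9),
$$\sum_bQ_q(v^b)\le Cq^4\kappa^2/K.\tag{10}$$

For $q=2$ we need a sharper bound. By (9), the event $|S|>K/4$ contributes at most
$$\frac{C\kappa^2}K\sum_{|j|>K/4}|\rho_j|^2\le\frac{C\kappa^2H^2}{K^3}$$
to $\sum_bQ_2(v^b)$.

If $S=j$ with $|j|\le K/4$, then oddness gives $X_b=v^b_{k_1}-v^b_{k_1-j}$. This can be nonzero only if both $|k_1|$ and $|k_2|$ exceed $K/4$, and then $\mu_{k_1}\mu_{k_2}\le C/K^2$. Moreover,
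$$\sum_{k\in\mathbb Z}(v^b_k-v^b_{k-j})^2\le j^2\sum_{k\in\mathbb Z}(v^b_k-v^b_{k-1})^2\le4j^2\kappa^2/h.$$
So the event $|S|\le K/4$ contributes at most $Cm\kappa^2H^2/(hK^2)$. This bound also absorbs the previous contribution, since $m/h\ge1/K$.

Combining these estimates with (10) for $q\ge3$, and using $m\asymp K/h$ and $\lambda\le C$, we obtain
$$\frac1m\sum_bQ(v^b)\le C\kappa^2\Big(\frac{\lambda^2H^2}{hK^2}+\frac{\lambda^3h}{K^2}\Big).$$
Substituting $\lambda\asymp K/s^2$ proves (a).

(b) If $\rho_S\ne0$, then $d$ divides $S$. In that case $v_S=0$, and for $q=2$ also $v_{k_1}+v_{k_2}=0$. Thus $Q_2(v)=0$. For $q\ge3$, conditioning on $k_4,\dots,k_q$ gives
$$Q_q(v)\le Cq^2\kappa^2\max_j\mathbb P(k_1+k_2+k_3=j).$$
Order the three frequencies by modulus. The two smaller ones determine the largest, whose probability is at most that of the middle one. Hence the maximum is at most
$$\frac C{P^3}\sum_{1\le k\le l\le K}k^{-2\beta}l^{-4\beta}\le\frac{C\Sigma_K}{P^3}.$$
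Summing over $q\ge3$ and using $\lambda\asymp P/\sigma^2\le C$ proves (b). ∎
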